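\documentclass[a4paper,english]{article}
\title{The BK inequality for determinantal processes conditioned not to contain given disjoint sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}\par\nobreak}{\nopagebreak\hspace*{\fill}$\square$\vspace*{1.4ex}\par}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Pic}{Pic}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\maketitle

\begin{abstract}
Condition a determinantal process with Hermitian kernel, on a finite ground set, to contain none of several disjoint sets. We prove that outside these sets the resulting process and its complement satisfy the BK inequality for all increasing events, although they need not be strongly Rayleigh. We also prove Goldman's conjecture on such conditionings, and the BK inequality for the (in general non-Hermitian) determinantal processes given by M-matrices. The method is to represent probabilities as dimensions of spaces of theta functions with prescribed zeros.
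\end{abstract}

\section{Introduction}

Determinantal processes are among the basic examples of negative dependence; we refer to \cite{L1}, \cite{L2} for their theory. Let $\cN=\{1,\dots,N\}$ and let $K$ be a Hermitian $N\times N$ matrix with spectrum in $[0,1]$. The determinantal process with kernel $K$ is the random subset $\phi$ of $\cN$ such that
$$
P\{A\subset\phi\}=\det (K_{ij})_{i,j\in A},\qquad A\subset\cN .
$$
The complement $\cN\setminus\phi$ is determinantal with kernel $\mathrm{Id}-K$. A standard example is the edge set of the uniform spanning tree of a finite graph \cite{BP}. Kernels are Hermitian unless we say otherwise.

An event $\fA\subset 2^{\cN}$ is increasing if it is closed under taking supersets. Two increasing events occur disjointly on the increasing event
$$
\fA\circ\fB=\{S\cup T:\ S\in\fA,\ T\in\fB,\ S\cap T=\emptyset\}.
$$
A random set $\psi$ has the BK property if, for all increasing $\fA$ and $\fB$,
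\begin{equation}\label{BK}
P\{\psi\in\fA\circ\fB\}\leq P\{\psi\in\fA\}\times P\{\psi\in\fB\}.
\end{equation}
This property implies negative association. It was proved for product measures by van den Berg and Kesten \cite{BK}, and Reimer \cite{R} extended their theorem to arbitrary events. It also holds for uniform subsets of a given size \cite{BJ}, for the antiferromagnetic Curie--Weiss model \cite{BG} and for pivotal sampling \cite{J}. It was conjectured for spanning trees in \cite[Conjecture 4.6]{BLPS}, and Lyons \cite{L1} asked about all determinantal processes. Merkl and Rolles \cite{MR} verified it to second order around product measures.

Goldman \cite{G1} proved (\ref{BK}) for determinantal processes when both events are generated by single points. To go further he introduced the conditioned processes
\begin{equation}\label{psi}
\psi=\{\phi\cap F\mid D_b\not\subset\phi,\ b=1,\dots,m\},
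\end{equation}
where $F,D_1,\dots,D_m$ are pairwise disjoint. He conjectured that
\begin{equation}\label{conj}
P\{A\not\subset\phi\mid A_b\not\subset\phi,\ b\leq n\}\leq P\{A\not\subset\phi\mid A_b\not\subset\phi,\ b\leq n-1\}
\end{equation}
for all pairwise disjoint $A,A_1,\dots,A_n$ for which the left side is defined. Assuming this, he obtained (\ref{BK}) for the processes (\ref{psi}) in the special case where the distinct generating sets of $\fA$ and $\fB$ are pairwise disjoint \cite[Theorem 2]{G1}. The cases $n=2,3$ of (\ref{conj}) are treated in \cite{G2} by means of the CS decomposition.

Our main result is that \emph{the processes (\ref{psi}) and their complements $F\setminus\psi$ satisfy (\ref{BK}) for all increasing events} (Theorem \ref{tcond} in section 5). Two of the sets $D_b$ may even overlap, provided that $\phi$ cannot contain both. The case $m=0$ is the BK property of $\phi$ itself, which we do not assume. On the way we prove the conjecture (\ref{conj}) for every $n$ (Theorem \ref{tconj} in section 2).

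The main result follows from a theorem on a class of generating polynomials (Theorem \ref{tmain} in section 4). That theorem also gives the BK property in two other settings (Theorem \ref{text} in section 6). The first is the determinantal processes defined by M-matrices, which include the roots of the random spanning forests of any finite Markov chain, reversible or not. The second is the set of open edges at one vertex in Bernoulli percolation on a finite graph, conditioned to be connected.

The proof realizes the law of $\psi$ by dimensions of spaces of theta functions on a power of an elliptic curve. The kernel determines the line bundle, and each condition $D_b\not\subset\phi$ becomes the requirement of vanishing on many random translates of a coordinate subtorus. The essential step is to show that these requirements are linearly independent (Proposition \ref{pdim}).

Several ideas are borrowed. Our polynomials belong to the theory of G{\aa}rding and ideal G{\aa}rding polynomials of Fang and Ma \cite{FM1}, \cite{FM2}. They obtain Rayleigh inequalities, concavity of quotients and linear preserver theorems, and they treat M-matrices. We claim no novelty for Proposition \ref{pgar}, which is of this kind, and prove it directly for completeness. Counting dimensions to prove a disjoint occurrence inequality goes back to \cite{R}. The specialization in Proposition \ref{pdim} is a form of Hirschowitz's Horace method \cite{H}. The induction in Lemma \ref{lspread} is modelled on that of Feder and Mihail \cite{FeM}.

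\begin{remark}\label{R1}
The processes (\ref{psi}) are in general neither Hermitian determinantal nor strongly Rayleigh in the sense of \cite{BBL} (compare \cite[Example 1]{G2}). Let $\phi$ choose one point, uniformly and independently, from each of three disjoint pairs $\{a_j,u_j\}$. Take $D_1=\{a_1,a_2,a_3\}$ and $F=\{u_1,u_2,u_3\}$. Then $\psi$ is uniform on the non-empty subsets of $F$. The generating function $((1+y)^3-1)/7$ of $|\psi|$ has non-real zeros, which is impossible for a strongly Rayleigh process.
\end{remark}

\section{A class of polynomials and Goldman's conjecture}

For $t\in\mathbb{R}^N$ let $[t]$ be the diagonal matrix with entries $t_i$. We write $\partial_i=\partial/\partial t_i$ and $\partial^I=\prod_{i\in I}\partial_i$. The indicator vector of $F\subset\cN$ is $1_F$, and $e_i=1_{\{i\}}$. Let $\cG(\cN)$ be the class of polynomials
\begin{equation}\label{g}
g(t)=\prod_{b=1}^m\big(1-\lambda_b\,\partial^{D_b}\big)\det(\Lambda+[t]),
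\end{equation}
where $\Lambda$ is Hermitian, $\lambda_b\geq0$, and the $D_b$ are arbitrary non-empty subsets of $\cN$. The data $\Lambda,\lambda_b,D_b$ are regarded as part of $g$. The class is invariant under translations of $t$.

Each $g\in\cG(\cN)$ is affine in every variable, and $\partial^{\cN}g=1$. Since $\partial_i^2$ kills such polynomials, $\partial^Ig\in\cG(\cN\setminus I)$. Its data are obtained by deleting the rows and columns of $\Lambda$ indexed by $I$ and the factors with $D_b\cap I\neq\emptyset$. Put
$$
\Omega(g)=\{t\in\mathbb{R}^N:\ \partial^Ig(t)>0\ \text{ for all } I\subset\cN\}.
$$
By Taylor's formula, $\Omega(g)$ is stable under adding vectors with non-negative entries. Also, if all $\partial^Ig(t)\geq0$, then $t+\varepsilon1_{\cN}\in\Omega(g)$ for $\varepsilon>0$. So the closure $\overline\Omega(g)$ is defined by the weak inequalities. A point of $\Omega(g)$ is also viewed as a point of $\Omega(\partial^Ig)$, by forgetting the coordinates in $I$.

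\begin{prop}\label{pgar}
Let $g\in\cG(\cN)$ and $R_i=g/\partial_ig$.
\begin{enumerate}
\item For $t\in\Omega(g)$, we have $t-se_i\in\Omega(g)$ if and only if $s<R_i(t)$.
\item The set $\Omega(g)$ is convex.
\item Each $R_i$ is concave on $\Omega(g)$.
\item On $\Omega(g)$, each $\partial^Ig/g$ is non-increasing in every variable, and $g\,\partial^I\partial^Jg\leq\partial^Ig\,\partial^Jg$ for all $I,J\subset\cN$.
\end{enumerate}
\end{prop}
\begin{proof}
We first check that items 1 and 2 imply the others. They give $R_i(t)=\sup\{s:t-se_i\in\Omega(g)\}$ with $\Omega(g)$ convex, hence item 3. Since $t-R_i(t)e_i\in\overline\Omega(g)$, we have $\partial^Ig-R_i\,\partial_i\partial^Ig\geq0$, that is $\partial_i(\partial^Ig/g)\leq0$. Comparing the value of $\partial^Ig/g$ at $t$ with its limit along $t+u1_J$, $u\to\infty$, completes item 4.

We prove items 1 and 2 by induction on $m$, for all ground sets at once. If $m=0$, then $\Omega(g)$ is the convex set where $\Lambda+[t]$ is positive definite. Along a line, positive definiteness persists until the determinant vanishes, which gives item 1.

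Suppose that the proposition holds for $g$ and its derivatives, and let $\tilde g=g-\lambda\partial^Dg$. Then
\begin{equation}\label{om}
\Omega(\tilde g)=\{t\in\Omega(g):\ \tilde g(t)>0\}.
\end{equation}
Indeed, the identity $g=\tilde g+\lambda\partial^D\tilde g$ shows that $\Omega(\tilde g)\subset\Omega(g)$. Conversely, item 4 gives $\partial^I\tilde g\geq\tilde g\,\partial^Ig/g$ on $\Omega(g)$.

Let $t\in\Omega(\tilde g)$. At the point $t-R_i(t)e_i\in\overline\Omega(g)$ we have $g=0$, hence $\tilde g\leq0$. Therefore $\tilde g(t)/\partial_i\tilde g(t)\leq R_i(t)$, and item 1 for $\tilde g$ follows from (\ref{om}). Finally write $D=\{i_1,\dots,i_d\}$ and $I_k=\{i_1,\dots,i_k\}$. By item 3,
\begin{equation}\label{tel}
\frac{g}{\partial^Dg}=\prod_{k=1}^d\frac{\partial^{I_{k-1}}g}{\partial^{I_k}g}
\end{equation}
is a product of positive concave functions on $\Omega(g)$, so it is log-concave. By (\ref{om}), $\Omega(\tilde g)$ is the set where it exceeds $\lambda$. This set is convex.
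\end{proof}

We shall also use the following consequence:
\begin{equation}\label{int}
t\in\overline\Omega(g),\quad g(t)>0\quad\Longrightarrow\quad t\in\Omega(g).
\end{equation}
Indeed, by item 4 and continuity, $\partial^Ig/g$ is at least as large at $t$ as at $t+1_{\cN}$.

The link with determinantal processes is the generating polynomial $f(t)=\mathbf{E}\prod_{i\in\phi}t_i$. If $K$ is invertible, then
$$
f(t)=\det K\times\det(K^{-1}-\mathrm{Id}+[t]).
$$
Call a family $D_1,\dots,D_m$ of non-empty sets \emph{admissible} if
\begin{equation}\label{adm}
D_a\cap D_b=\emptyset\quad\text{or}\quad P\{D_a\cup D_b\subset\phi\}=0,\qquad\text{for all } a\neq b.
\end{equation}
This is the analogue of the extremal case of the local lemma \cite{S}. For such a family, if $t_i=1$ on $\bigcup_bD_b$, then
\begin{equation}\label{ie}
\prod_{b=1}^m(1-\partial^{D_b})f(t)=\mathbf{E}\Big[\prod_{i\in\phi}t_i\,;\ D_b\not\subset\phi,\ b=1,\dots,m\Big].
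\end{equation}
This is inclusion--exclusion: a subfamily containing two overlapping sets contributes zero to both sides.

\begin{theorem}\label{tconj}
Let $\phi$ be a determinantal process with Hermitian kernel on $\cN$. Let $A,A_1,\dots,A_n$ be pairwise disjoint sets with $P\{A_b\not\subset\phi,\ b\leq n\}>0$. Then (\ref{conj}) holds.
\end{theorem}
\begin{proof}
By continuity we may take $K$ invertible. Put
$$
g_k=\prod_{b\leq k}(1-\partial^{A_b})f/\det K\in\cG(\cN).
$$
We have $1_{\cN}\in\Omega(g_0)$, and $g_k(1_{\cN})>0$ for $k\leq n$ by (\ref{ie}). Hence (\ref{om}) gives $1_{\cN}\in\Omega(g)$ for $g=g_{n-1}$. If $I$ is disjoint from $A_1,\dots,A_{n-1}$, then
$$
\partial^Ig(1_{\cN})/g(1_{\cN})=P\{I\subset\phi\mid A_b\not\subset\phi,\ b\leq n-1\}.
$$
By item 4 of Proposition \ref{pgar}, the events $\{A\subset\phi\}$ and $\{A_n\subset\phi\}$ are negatively correlated under this conditional law. So are their complements, which is (\ref{conj}).
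\end{proof}

Now let $g\in\cG(\cN)$ have non-negative coefficients, that is $0\in\overline\Omega(g)$. For $F\subset\cN$ with $g(1_F)>0$, define a random subset $\psi(g,F)$ of $F$ by
$$
P\{\psi(g,F)=S\}=\partial^Sg(0)/g(1_F),\qquad S\subset F.
$$
Suppose that $0\in\Omega(g)$, and let $\psi=\psi(g,F)$ and $i\in F$. Then $P\{i\in\psi\}=1/R_i(1_F)\in(0,1)$. Given $i\in\psi$, the set $\psi\setminus\{i\}$ has the law of $\psi(\partial_ig,F\setminus\{i\})$. Given $i\notin\psi$, it has the law of $\psi(g,F\setminus\{i\})$.

We shall need a point that is non-negatively correlated with a given increasing event. For processes of constant cardinality such a point exists trivially. Here it comes from concavity.

\begin{prop}\label{pfm}
Let $0\in\Omega(g)$, $F\neq\emptyset$ and $\psi=\psi(g,F)$. For every increasing event $\fB\subset2^F$ there is $i\in F$ such that
$$
P\{\psi\in\fB\mid i\in\psi\}\geq P\{\psi\in\fB\mid i\notin\psi\}.
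$$
\end{prop}
\begin{proof}
Let $\omega_i$ and $\chi$ be the indicators of $\{i\in\psi\}$ and $\{\psi\in\fB\}$. We claim that
$$
\theta_i=\Cov(\omega_i,|\psi|)/\Var\omega_i\in[0,1].
$$
Item 4 of Proposition \ref{pgar}, at the point $1_F$, gives $\Cov(\omega_i,\omega_j)\leq0$ for $j\neq i$. So $\theta_i\leq1$. Next, if the law of $\psi$ is tilted by $y^{|\psi|}$, the probability of $\{i\in\psi\}$ becomes $y/R(y)$, where $R(y)=R_i(y1_F)$. Differentiating at $y=1$ and using the concavity of $R$ on $[0,\infty)$, we get
$$
\Cov(\omega_i,|\psi|)=\frac{R(1)-R'(1)}{R(1)^2}\geq\frac{R(0)}{R(1)^2}>0.
$$

Put $c_i=\Cov(\chi,\omega_i)$ and $c=\sum_{i\in F}c_i=\Cov(\chi,|\psi|)$. It suffices to prove $c\geq0$, which we do by induction on $|F|$. The case $|F|=1$ is clear. For $|F|\geq2$, conditioning on $\omega_i$ and using the induction hypothesis gives
$$
c=\mathbf{E}\,\Cov(\chi,|\psi|\mid\omega_i)+\theta_ic_i\geq\theta_ic_i .
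$$
If all the $c_i$ were negative, we would have $c<c_i\leq\theta_ic_i$, a contradiction. So some $c_i\geq0$, and then $c\geq\theta_ic_i\geq0$.
\end{proof}

\section{Theta functions with prescribed zeros}

Let $C=\mathbb{C}/\mathbb{Z}[\sqrt{-1}]$ and $X=C^N$. A \emph{flat} is a set $\{x\in X:x_I=y\}$ with $I\subset\cN$ and $y\in C^I$. It is a \emph{hyperplane} when $|I|=1$.

We use the following classical facts \cite[Chapters 2 and 3]{BL}. A Hermitian matrix $H$ with entries in $\mathbb{Z}[\sqrt{-1}]$ is the first Chern class of a family $\Pic^H$ of holomorphic line bundles on $X$. This family is a coset of the dual torus $\Pic^0$, so it carries a uniform probability measure. The sections of a bundle $L$ form a finite-dimensional space $\Gamma(L)$ and are represented by entire functions on $\mathbb{C}^N$, the theta functions. Let $L$ be uniform in $\Pic^H$.
\begin{enumerate}
\item[(T1)] The restriction of $L$ to a fixed flat $\{x_I=y\}$ is uniform in the class given by the submatrix of $H$ on $\cN\setminus I$.
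\item[(T2)] If $Y=\{x_i=a\}$ is a fixed hyperplane, then $L(-Y)$ is uniform in $\Pic^{H-[e_i]}$.
\item[(T3)] If $H$ is positive semidefinite, then $\dim\Gamma(L)=\det H$ almost surely.
\end{enumerate}
For definite $H$, (T3) holds for every $L$. For singular $H$, there are no non-zero sections unless $L$ is trivial on the subtorus defined by the kernel of $H$, and this has probability zero. When $N=0$, $X$ is a point and the dimension is $1$.

For a subspace $W\subset\Gamma(L)$ and a set $Y\subset X$, let $\rk(W,Y)$ be the codimension in $W$ of the sections that vanish on $Y$.

\begin{lemma}\label{lsemi}
Fix $L$ and $W\subset\Gamma(L)$. Let $Y(u)$, $u\in C^r$, be a finite union of flats, in which every prescribed coordinate is either a constant or a coordinate of $u$. Then $\rk(W,Y(u))$ takes its maximal value for almost every $u$. Near any point where the maximum is attained, the subspace of $W$ vanishing on $Y(u)$ has constant dimension and depends continuously on $u$.
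\end{lemma}
\begin{proof}
Let the maximum $k$ be attained at $u^0$. Choose $k$ sections in $W$ and $k$ points of $Y(u^0)$ whose evaluation matrix is invertible. Move each point with a flat that contains it, keeping its free coordinates fixed. After lifting all coordinates to $\mathbb{C}$, the determinant is an entire function of $u$ that does not vanish at $u^0$. So it is non-zero almost everywhere, and on a neighbourhood of $u^0$. On that neighbourhood, by maximality of $k$, the subspace in question is the common kernel of the $k$ independent evaluations.
\end{proof}

Call $g\in\cG(\cN)$ \emph{rational} if $\Lambda$ has entries in $\mathbb{Q}(\sqrt{-1})$ and all $\lambda_b\in\mathbb{Q}$. Let $g$ and $t$ be rational. From now on $M$ is a sufficiently divisible positive integer: each statement holds for all multiples of some integer depending on the polynomial and the point concerned.

Choose $L$ uniformly in $\Pic^{M(\Lambda+[t])}$. For each $b$ choose $\lambda_bM^{|D_b|}$ flats $\{x_{D_b}=y\}$, with $y$ uniform in $C^{D_b}$. All choices are independent. Let $Z$ be the union of these flats and put
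$$
V(g,t)=\{\sigma\in\Gamma(L):\ \sigma=0\text{ on }Z\}.
$$
A \emph{copy} of $V(g,t)$ is the space defined in this way by any pair with the law of $(L,Z)$. For a flat $Y$, let $V_Y$ be the space of all sections of $L|_Y$ that vanish on $Z\cap Y$. Restriction maps $V(g,t)$ into $V_Y$. Two observations will be used repeatedly.
\begin{enumerate}
\item[(a)] For a fixed flat $Y=\{x_I=y\}$, the space $V_Y$ is a copy of $V(\partial^Ig,t)$. This follows from (T1), since the flats of $Z$ with $D_b\cap I\neq\emptyset$ almost surely miss $Y$.
\item[(b)] Fix distinct $a_1,\dots,a_s\in C$. Let $\vartheta$ be a theta function of $x_i$ whose zeros are these points, all simple. Almost surely, division by $\vartheta$ identifies the sections in $V(g,t)$ that vanish on all the hyperplanes $\{x_i=a_l\}$ with a copy of $V(g,t-\frac sMe_i)$. This follows from (T2). Indeed, almost surely $\vartheta\neq0$ on a dense subset of each flat of $Z$, so $\sigma$ vanishes on $Z$ if and only if $\sigma/\vartheta$ does.
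\end{enumerate}

\begin{prop}\label{pdim}
Let $g\in\cG(\cN)$ and $t\in\overline\Omega(g)$ be rational.
\begin{enumerate}
\item Almost surely, $\dim V(g,t)=M^Ng(t)$.
\item Let $t\in\Omega(g)$, $i\in\cN$ and $s=MR_i(t)$. For fixed distinct $a_1,\dots,a_s\in C$, the restriction map
$$
V(g,t)\longrightarrow\bigoplus_{l=1}^sV_{\{x_i=a_l\}}
$$
is almost surely bijective.
\end{enumerate}
\end{prop}
\begin{proof}
First, item 1 for all polynomials with at most $m$ factors implies item 2 for the same polynomials. By (b), the kernel of the restriction map is a copy of $V(g,t^*)$, where $t^*=t-R_i(t)e_i$. This point is rational, it lies in $\overline\Omega(g)$ by Proposition \ref{pgar}, and $g(t^*)=0$. So the kernel is zero. By (a), the target has dimension $sM^{N-1}\partial_ig(t)=M^Ng(t)$, which is that of the source.

We prove item 1 by induction on $m$, for all ground sets at once. The case $m=0$ is (T3). Suppose that both items hold for $g$ and its derivatives. Let $\tilde g=g-\lambda\partial^Dg$, $d=|D|$, and let $t\in\overline\Omega(\tilde g)\subset\overline\Omega(g)$ be rational. The space $V(\tilde g,t)$ consists of the sections in $V(g,t)$ that vanish on $r=\lambda M^d$ further random flats $\{x_D=y_1\},\dots,\{x_D=y_r\}$.

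If $g(t)=0$, both spaces are zero and $0\leq\tilde g(t)\leq g(t)=0$. Otherwise $t\in\Omega(g)$ by (\ref{int}). With the notation of (\ref{tel}), apply item 2 to $g$ in the direction $i_1$. Then, using (a), apply it to each summand in the direction $i_2$, and so on. We find that $V(g,t)$ is almost surely mapped bijectively onto $\bigoplus_yV_{\{x_D=y\}}$, where $y$ runs over a fixed grid in $C^D$ of cardinality
$$
\prod_{k=1}^dM\,\frac{\partial^{I_{k-1}}g(t)}{\partial^{I_k}g(t)}=M^d\,\frac{g(t)}{\partial^Dg(t)}\geq r.
$$
The last inequality is exactly $\tilde g(t)\geq0$. Each summand has dimension $v=M^{N-d}\partial^Dg(t)$.

Hence, if $y_1,\dots,y_r$ are distinct points of the grid, the rank of $V(g,t)$ on the union of the flats $\{x_D=y_l\}$ is $rv$. By Lemma \ref{lsemi}, the rank is almost surely at least $rv$ for random $y_1,\dots,y_r$. It is also at most $rv$, because by (a) and Fubini's theorem each $V_{\{x_D=y_l\}}$ almost surely has dimension $v$. Therefore
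$$
\dim V(\tilde g,t)=M^Ng(t)-rv=M^N\tilde g(t).
$$
\end{proof}

\section{The BK inequality for the processes $\psi(g,F)$}

In the next two lemmas $g$ is rational, $0\in\Omega(g)$, and $\mu$ is the law of $\psi(g,F)$. We put $V=V(g,1_F)$, whose dimension is almost surely $h=M^Ng(1_F)$. The words ``almost surely'' refer to the pair $(L,Z)$.

Let $\delta=(\delta_i)_{i\in F}$, where each $\delta_i$ is a list of $M$ points of $C$. For $S\subset F$ and for an increasing event $\fA\subset2^F$, put
$$
Y_S(\delta)=\{x\in X:\ x_i\in\delta_i\text{ for all }i\in S\},\qquad Y_{\fA}(\delta)=\bigcup_{S\in\fA}Y_S(\delta).
$$
Let $J_{\fA}(\delta)$ be the space of sections in $V$ that vanish on $Y_{\fA}(\delta)$. It equals $V$ for the empty event and is zero for $\fA=2^F$.

\begin{lemma}\label{lrank}
Almost surely, for almost every $\delta$ and every increasing $\fA\subset2^F$,
\begin{equation}\label{rank}
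\rk(V,Y_{\fA}(\delta))=h\,\mu(\fA).
\end{equation}
\end{lemma}
\begin{proof}
By Fubini's theorem it is enough to treat a fixed $\delta$ in which each list has distinct entries. Let $S$ be a minimal element of an increasing event $\fA$, and let $\fA'=\fA\setminus\{S\}$. The set $Y_S(\delta)$ consists of $M^{|S|}$ flats. On each of them, a section in $J_{\fA'}(\delta)$ vanishes wherever $x_j\in\delta_j$ for some $j\in F\setminus S$. By (a) and repeated use of (b), its restriction to such a flat lies in a space isomorphic to a copy of $V(\partial^Sg,0)$. Proposition \ref{pdim} gives
$$
\dim J_{\fA'}(\delta)-\dim J_{\fA}(\delta)\leq M^{|S|}M^{N-|S|}\partial^Sg(0)=h\,\mu(\{S\}).
$$
Every increasing event belongs to a chain of increasing events that goes from the empty event to $2^F$ by adding one set at a time. Along such a chain both sides add up to $h$. So all the inequalities are equalities, and (\ref{rank}) follows.
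\end{proof}

The second lemma says that every subspace of $V$ has at least the same proportional rank. The exceptional set of $\delta$ may depend on the subspace, but the exceptional set of $(L,Z)$ does not.

\begin{lemma}\label{lspread}
Almost surely the following holds. For every subspace $W\subset V$ and every increasing $\fB\subset2^F$,
\begin{equation}\label{spread}
\rk(W,Y_{\fB}(\delta))\geq\mu(\fB)\dim W\qquad\text{for almost every }\delta .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $|F|$, for all $g$ at once. The case $F=\emptyset$ is trivial. There are finitely many events, so we may fix $\fB$. Choose $i\in F$ by Proposition \ref{pfm}, and put
$$
\fB_1=\{S\subset F\setminus\{i\}:S\cup\{i\}\in\fB\},\qquad\fB_0=\{S\subset F\setminus\{i\}:S\in\fB\}.
$$
Let $\beta_1$ be the probability of $\fB_1$ for $\psi(\partial_ig,F\setminus\{i\})$, and $\beta_0$ that of $\fB_0$ for $\psi(g,F\setminus\{i\})$. With $p=1/R_i(1_F)$ we have
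$$
\beta_1\geq\beta_0,\qquad\mu(\fB)=p\beta_1+(1-p)\beta_0 .
$$

Fix $s=M/p$ distinct points $a_1,\dots,a_s\in C$. By (a), each $V_{\{x_i=a_l\}}$ is a copy of $V(\partial_ig,1_{F\setminus\{i\}})$. By (b), each choice of $M$ of the points gives a copy of $V(g,1_{F\setminus\{i\}})$. Almost surely the induction hypothesis holds in all these finitely many copies, and item 2 of Proposition \ref{pdim} holds for $a_1,\dots,a_s$. We work on this event, which does not involve $W$.

Given $W$, we reorder the points as follows. Put $W^{0}=W$. Having defined $W^{l-1}$, take as $a_l$ a remaining point that maximizes
$$
d_l=\rk(W^{l-1},\{x_i=a_l\}),
$$
and let $W^l$ be the subspace of $W^{l-1}$ vanishing on that hyperplane. Since the spaces $W^l$ decrease, $d_1\geq\dots\geq d_s$. By Proposition \ref{pdim}, $W^s=0$, so $\sum_ld_l=\dim W$. Therefore
\begin{equation}\label{greedy}
w:=d_1+\dots+d_M\geq\frac Ms\dim W=p\dim W.
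\end{equation}

Set $\delta_i=(a_1,\dots,a_M)$. For $1\leq l\leq M$ let $W_l$ be the restriction of $W^{l-1}$ to $\{x_i=a_l\}$, which has dimension $d_l$. Let $W_0=W^M/\vartheta$, where $\vartheta$ is the theta function with zeros $\delta_i$. This space has dimension $\dim W-w$. By the induction hypothesis we can choose the lists $\delta_j$, $j\neq i$, so that (\ref{spread}) holds simultaneously for $W_1,\dots,W_M$ with the event $\fB_1$ and for $W_0$ with the event $\fB_0$.

Filter $W\cap J_{\fB}(\delta)$ by its intersections with $W^0\supset\dots\supset W^M$. The $l$-th quotient embeds in the subspace of $W_l$ vanishing on $Y_{\fB_1}$. The last term embeds in the subspace of $W_0$ vanishing on $Y_{\fB_0}$, because $x_i$ is a free coordinate on every flat of $Y_{\fB_0}$. Hence
$$
\dim(W\cap J_{\fB}(\delta))\leq(1-\beta_1)w+(1-\beta_0)(\dim W-w).
$$
By (\ref{greedy}) and $\beta_1\geq\beta_0$, the right side is at most $(1-\mu(\fB))\dim W$. So (\ref{spread}) holds for one $\delta$, and by Lemma \ref{lsemi} for almost every $\delta$.
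\end{proof}

\begin{theorem}\label{tmain}
Let $g\in\cG(\cN)$ have non-negative coefficients, and let $F\subset\cN$ with $g(1_F)>0$. Then $\psi(g,F)$ and $F\setminus\psi(g,F)$ have the BK property.
\end{theorem}
\begin{proof}
The BK property passes to limits. Replacing $g$ by $g(\cdot+\varepsilon1_{\cN})$ and perturbing its data, we may assume that $0\in\Omega(g)$ and that $g$ is rational. Fix $(L,Z)$ for which Lemmas \ref{lrank} and \ref{lspread} hold, and then fix $\delta$ satisfying (\ref{rank}). Let $\fA,\fB$ be increasing. Below, $(S,T)$ runs over the pairs of disjoint sets with $S\in\fA$ and $T\in\fB$.

\medskip
\noindent\emph{The process $\psi$.} For a second family of lists $\delta'$, put
$$
Y(\delta')=\bigcup_{(S,T)}Y_S(\delta)\cap Y_T(\delta').
$$
Because $S$ and $T$ are disjoint, this is a family of unions of flats as in Lemma \ref{lsemi}. At $\delta'=\delta$ it equals $Y_{\fA\circ\fB}(\delta)$. So $\rk(V,Y(\delta'))\geq h\mu(\fA\circ\fB)$ for almost every $\delta'$. The sections in $J_{\fA}(\delta)$ and in $J_{\fB}(\delta')$ all vanish on $Y(\delta')$, and therefore
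$$
\dim\big(J_{\fA}(\delta)+J_{\fB}(\delta')\big)\leq h\big(1-\mu(\fA\circ\fB)\big).
$$
On the other hand, apply Lemma \ref{lrank} to $\delta'$ and Lemma \ref{lspread} to $W=J_{\fA}(\delta)$. For almost every $\delta'$ we get
\begin{align*}
\dim\big(J_{\fA}(\delta)+J_{\fB}(\delta')\big)&=\dim J_{\fB}(\delta')+\rk\big(J_{\fA}(\delta),Y_{\fB}(\delta')\big)\\
&\geq h\big(1-\mu(\fB)\big)+h\,\mu(\fB)\big(1-\mu(\fA)\big)\\
&=h\big(1-\mu(\fA)\mu(\fB)\big).
\end{align*}
The two bounds give $\mu(\fA\circ\fB)\leq\mu(\fA)\mu(\fB)$.

\medskip
\noindent\emph{The process $F\setminus\psi$.} Let $\nu$ be its law. For any increasing events $\mathfrak{C},\mathfrak{D}$ we have $J_{\mathfrak{C}}\cap J_{\mathfrak{D}}=J_{\mathfrak{C}\cup\mathfrak{D}}$ and $J_{\mathfrak{C}}+J_{\mathfrak{D}}\subset J_{\mathfrak{C}\cap\mathfrak{D}}$. At our fixed $\delta$ the inclusion is an equality, since by (\ref{rank}) the dimensions agree.

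For $S\subset F$ let $U_S(\delta)$ be the space $J_{\mathfrak{C}}(\delta)$ for the event $\mathfrak{C}$ of meeting $S$. It consists of the sections in $V$ that vanish on $\{x_i\in\delta_i\}$ for every $i\in S$. Let $\fA^*$ be the increasing event of meeting every $S\in\fA$, so that $\mu(\fA^*)=1-\nu(\fA)$. By the preceding paragraph,
\begin{equation}\label{dual}
J_{\fA^*}(\delta)=\sum_{S\in\fA}U_S(\delta),\qquad\dim J_{\fA^*}(\delta)=h\,\nu(\fA).
\end{equation}
Consider
$$
\Sigma(\delta')=\sum_{(S,T)}U_S(\delta)\cap U_T(\delta')\ \subset\ J_{\fA^*}(\delta)\cap J_{\fB^*}(\delta').
$$
Each summand is $U_{S\cup T}(\delta'')$, where $\delta''$ agrees with $\delta'$ on $T$ and with $\delta$ elsewhere. The ranks (\ref{rank}) are attained almost everywhere, so by Lemma \ref{lsemi} they are maximal, and each summand varies continuously for $\delta'$ near $\delta$. The dimension of a sum of continuously varying subspaces is lower semicontinuous. Hence, by (\ref{dual}) applied to $\fA\circ\fB$, for $\delta'$ near $\delta$,
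$$
\dim\Sigma(\delta')\geq\dim\Sigma(\delta)=h\,\nu(\fA\circ\fB).
$$
Finally, Lemma \ref{lspread} with $W=J_{\fA^*}(\delta)$ gives, for almost every $\delta'$,
$$
\dim\Sigma(\delta')\leq\big(1-\mu(\fB^*)\big)\dim J_{\fA^*}(\delta)=h\,\nu(\fA)\nu(\fB).
$$
Some $\delta'$ satisfies both bounds, so $\nu(\fA\circ\fB)\leq\nu(\fA)\nu(\fB)$.
\end{proof}

\section{The BK inequality for conditioned determinantal processes}

\begin{theorem}\label{tcond}
Let $\phi$ be a determinantal process with Hermitian kernel on $\cN$. Let $D_1,\dots,D_m$ be pairwise disjoint, or more generally admissible in the sense of (\ref{adm}), with $P\{D_b\not\subset\phi,\ b\leq m\}>0$. Let $F$ be disjoint from all the $D_b$. Then the process
$$
\psi=\{\phi\cap F\mid D_b\not\subset\phi,\ b=1,\dots,m\}
$$
and its complement $F\setminus\psi$ have the BK property.
\end{theorem}
\begin{proof}
For $0<\varepsilon<1$, let $f_\varepsilon$ be the generating polynomial for the invertible kernel $K_\varepsilon=(1-\varepsilon)K+\varepsilon\,\mathrm{Id}$. For $0\leq k\leq m$ put
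$$
g_{\varepsilon,k}=\prod_{b\leq k}(1-\partial^{D_b})f_\varepsilon/\det K_\varepsilon\in\cG(\cN).
$$
Fix $\eta>0$ and let $\tau=\eta1_F+1_{\cN\setminus F}$. By (\ref{ie}), $\prod_{b\leq k}(1-\partial^{D_b})f(\tau)>0$ for every $k$. Hence all $g_{\varepsilon,k}(\tau)$ are positive when $\varepsilon$ is small. The matrix $K_\varepsilon^{-1}-\mathrm{Id}+[\tau]$ is positive definite, so $\tau\in\Omega(g_{\varepsilon,0})$. Repeated use of (\ref{om}) gives $\tau\in\Omega(g_{\varepsilon,m})$.

Theorem \ref{tmain} thus applies to $g_{\varepsilon,m}(\tau+\cdot)$ and $F$. The corresponding process has generating function $g_{\varepsilon,m}(\tau+t)/g_{\varepsilon,m}(\tau+1_F)$, where $t$ is supported on $F$. Let $\varepsilon\to0$ and then $\eta\to0$. By (\ref{ie}), this function converges to the generating function of $\psi$.
\end{proof}

Applied to $\cN\setminus\phi$, the theorem gives the same conclusions for
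\begin{equation}\label{hit}
\{\phi\cap F\mid\phi\cap D_b\neq\emptyset,\ b=1,\dots,m\}
\end{equation}
whenever $F,D_1,\dots,D_m$ are pairwise disjoint and the condition has positive probability.

\begin{remark}
Overlapping admissible families arise naturally. If $\phi$ is a uniform spanning tree, any collection of simple paths between two given distinct vertices is admissible. So we may condition the branch between these vertices to leave a given subgraph, and the edges outside that subgraph keep the BK property.
\end{remark}

\begin{remark}
Neither hypothesis on the sets can be dropped. Take the first two pairs of Remark \ref{R1}. Given $\{a_1,a_2\}\not\subset\phi$, the points $a_1$ and $u_2$ are present with probabilities $1/3$ and $2/3$, and are both present with probability $1/3$. So $F$ cannot be allowed to meet the $D_b$. Next, add a point $c$, present independently with probability $1/2$, and take $D_j=\{a_j,c\}$, $j=1,2$. This family is not admissible. Under the conditioning, $u_1$ and $u_2$ are each present with probability $3/5$, and are both present with probability $2/5>9/25$.
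\end{remark}

\section{Extensions and concluding remarks}

Theorem \ref{tmain} has interesting cases even when $\Lambda$ is diagonal. By an M-matrix we mean a real matrix $Q$ with non-positive off-diagonal entries and non-negative principal minors. It defines the determinantal process with kernel $(\mathrm{Id}+Q)^{-1}$, which need not be Hermitian. The generating polynomial of this process is $\det(Q+[t])/\det(Q+\mathrm{Id})$. When $-Q$ is the generator of a Markov chain, it is the set of roots of the associated random spanning forest \cite{AG}.

\begin{theorem}\label{text}
The following random subsets of $\cN$, and their complements, have the BK property.
\begin{enumerate}
\item The determinantal process with kernel $(\mathrm{Id}+Q)^{-1}$, where $Q$ is an M-matrix.
\item The set of vertices joined to $\rho$ by an open edge, when the edges of a graph on $\cN\cup\{\rho\}$ are opened independently, with arbitrary probabilities, and we condition on the event (of positive probability) that the open edges connect all vertices.
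\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{tmain}, it suffices to show that the generating polynomial is a positive multiple of an element of $\cG(\cN)$.

1. For a directed cycle $\gamma$ of length at least two, let $D(\gamma)$ be its vertex set and let $w_\gamma\geq0$ be the product of the numbers $-Q_{ij}$ over its arcs. Decomposing permutations into cycles gives
$$
\det(Q+[t])=\prod_\gamma\big(1-w_\gamma\,\partial^{D(\gamma)}\big)\prod_{i\in\cN}(Q_{ii}+t_i).
$$

2. By continuity we may assume that the graph is complete and that all probabilities lie in $(0,1)$. Let $p_i$ be the probability of the edge $\rho i$ and put $v_i=(1-p_i)/p_i$. The probability of a set $S$ is proportional to $c(S)\prod_{i\notin S}v_i$. Here $c(S)$ is the probability that every vertex of $\cN$ is joined to $S$ by an open path inside $\cN$.

As in cluster popping \cite{GJ}, replace each edge inside $\cN$ by two opposite arcs, opened independently with the probability of that edge. Exploring from $S$ the vertices that can reach $S$ tests at most one arc of each pair. So $c(S)$ is also the probability that every vertex has an open directed path to $S$. This happens if and only if $S$ meets every terminal component, that is, every non-empty strongly connected set with no open arc leaving it.

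Let $w_D$ be the probability that $D$ is a terminal component. These events are independent for pairwise disjoint sets, and incompatible for distinct overlapping sets. By inclusion--exclusion, $c(S)=\sum(-1)^kw_{D_1}\cdots w_{D_k}$, summed over the collections $\{D_1,\dots,D_k\}$ of pairwise disjoint non-empty subsets of $\cN\setminus S$. Therefore
$$
\sum_Sc(S)\prod_{i\in S}t_i\prod_{i\notin S}v_i=\prod_{D\neq\emptyset}\Big(1-w_D\Big(\prod_{i\in D}v_i\Big)\partial^D\Big)\prod_{i\in\cN}(v_i+t_i).
$$
\end{proof}

A related formula, with two-point sets $D$, is used by Purbhoo \cite{P} to prove negative correlation of adjacent edges in random forests.

Theorem \ref{tcond} extends to countable ground sets, for finitely many finite sets $D_b$ and for increasing events generated by finite sets. Indeed, the restriction of $\phi$ to a finite set is determinantal, and $\fA$, $\fB$ and $\fA\circ\fB$ are the increasing limits of the events obtained from finitely many generators. In (\ref{hit}) the sets $D_b$ may also be infinite, since exhausting them by finite subsets makes the conditional laws converge in total variation.

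There is also a consequence in the continuous case. Consider a determinantal process on a locally compact Polish space whose kernel is a locally trace-class positive contraction. By the transference principle \cite[section 3.6]{L2}, its counts in finitely many disjoint relatively compact Borel sets have the joint law of the counts, in disjoint sets, of a determinantal process on a countable set. Let $D_1,\dots,D_m,F_1,\dots,F_r$ be such Borel sets. Condition the process to have a point in each $D_b$, assuming that this has positive probability, and let $\xi\in\mathbb{Z}_+^r$ be the vector of counts in the $F_j$. For increasing sets $U,U'\subset\mathbb{Z}_+^r$, the disjoint occurrence of $\{\xi\in U\}$ and $\{\xi\in U'\}$ is the event $\{\xi\in U+U'\}$. Hence
$$
P\{\xi\in U+U'\}\leq P\{\xi\in U\}\times P\{\xi\in U'\}.
$$
The case $m=0$, $r=1$ is noted in \cite{G1}.

Our proof does not cover general conditions $|\phi\cap D_b|\leq c_b$, nor a mixture of the conditions in (\ref{psi}) and (\ref{hit}). We also do not know whether every multi-affine ideal G{\aa}rding polynomial with non-negative coefficients defines a process with the BK property. The argument of Proposition \ref{pfm} uses only the conclusions of Proposition \ref{pgar}, but the construction of section 3 needs the form (\ref{g}).

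\end{document}
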